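# Exact Successive Shortest Paths with Multipliers

Claude

*Autonomous unpublished manuscript*

## — A Single Multiplier 2 Makes Termination Undecidable —

**Abstract**

Beygang, Engels, Krumke, Schrader and Zeck carried the *Successive Shortest Path Algorithm* over to networks with multipliers and left open how many augmentations it needs. We ask what this algorithm can compute, assuming that each iteration uses an exactly shortest simple path. A single arc with multiplier 2 suffices to simulate any counter machine. In particular, termination is undecidable on one fixed acyclic network with one source, one sink, non-negative integral costs and only one multiplier different from 1. The input consists of integral capacities and balances. Every instance we use has an integral optimal flow, and the shortest path is unique in every iteration. It follows that even the terminating runs admit no computable bound on their length. Finally, an infinite run on integral data can converge to a non-computable flow.

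## 1 Introduction

Let $N=(V,A)$ be a digraph with a source $s$ that no arc enters and a sink $t$ that no arc leaves. Each arc $a$ has a capacity $cap(a)$, a cost $c(a)$ and a multiplier $\mu(a)>0$. If $f(a)$ units enter $a$, then $\mu(a)f(a)$ units arrive at its head. Given a supply $B_s$ and a demand $B_t$, we call $f$ a *valid flow* if:

- $0\le f(a)\le cap(a)$ for all arcs $a$,
- at each node other than $s$ and $t$, the amounts arriving and leaving are equal,
- $B_s$ units leave $s$ and $B_t$ units arrive at $t$.

The residual network contains $a$, with capacity $cap(a)-f(a)$, whenever this number is positive. If $f(a)>0$, it contains the reverse arc, with capacity $\mu(a)f(a)$, cost $-c(a)/\mu(a)$ and multiplier $1/\mu(a)$. All paths in this paper are simple. For a residual path $\pi$ with arcs $e_1,\dots,e_k$ put

$$m_i=\prod_{j<i}\mu(e_j),\qquad c(\pi)=\sum_{i=1}^k m_i\,c(e_i).$$

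Thus $c(\pi)$ is the cost of feeding one unit into $\pi$. A path of minimum cost is called *shortest*. Beygang et al. [2] use this path cost to extend the Successive Shortest Path (SSP) algorithm. For one source and one sink, their rule is the following.

**Algorithm 1** Exact SSP with multipliers

```
f = 0
while supply and demand remain and a residual s-t-path exists do
   let π = e_1,...,e_k be a shortest residual s-t-path
   δ = min{ remaining supply, (remaining demand)/m_{k+1},
            min_i (residual capacity of e_i)/m_i }
   feed δ units into π
end while
```

For a class of railway networks in which all cycles avoiding the source have multiplier product 1, the authors of [2] obtain $\delta\ge\frac12$. They leave open whether $\delta$, and with it the number of augmentations, can be bounded in general. The later paper [5] studies hardness and approximation for the railway problem. We consider the smallest possible departure from ordinary flows.

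**Definition 1** *A* single-gain instance *has exactly one arc with multiplier 2, the* doubling arc*, and multiplier 1 on all other arcs. All costs, finite capacities and balances are non-negative integers.*

As optimization problems, these instances are easy. Summing the balance constraints shows that every valid flow puts $B_t-B_s$ units into the doubling arc. What remains is an ordinary minimum cost flow problem, so a feasible instance has an integral optimal solution. Nevertheless, we prove that the following problem is undecidable, even on instances where no ties occur.

> [Termination] Given a single-gain instance, does Algorithm 1 stop?

Without multipliers, SSP stops on all integral data. It can take exponentially many steps (Zadeh [13]), and Disser and Skutella [4] showed that its runs implicitly solve every problem in NP. This is the strongest statement on its computational power that we know of. The classical infinite runs of the Ford–Fulkerson method [6, 14] need irrational capacities and a poor choice of paths. Backman and Huynh [1] use such choices to run the Euclidean algorithm on residual capacities, and we store numbers in the same way. In our main result, however, the data are integral and every step is forced by the costs.

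Our results concern the path rule and not generalized flows as such. Methods that also send flow around cycles [8, 12] are not affected, and the one in [12] is polynomial.

Algorithm 1 differs from the pseudocode in [2] in the following respects.

- We search for the path exactly. The variant of Dijkstra's algorithm proposed in [2] can miss a shortest path. For example, let $(s,v)$ have cost 0 and multiplier 2, let a second $s$-$v$-path have cost 1 and multiplier 1, and let $(v,t)$ have cost 2. That procedure returns a path of cost 4, while the optimum is 3. We do not claim undecidability for the inexact procedure. On a fixed digraph such as ours, the exact search only has to inspect a fixed finite list of paths.
- We omit node potentials. With the reduced costs of [2, Lemma 4], they shift the costs of all $s$-$t$-paths equally.
- We scale the remaining demand and the data of reverse arcs by the multipliers. The scaling of reverse arcs is immaterial here, since our doubling arc has cost 0 and always carries enough flow.

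Section 2 gives two small infinite runs. In Section 3 we translate counter machines into programs whose steps resemble augmentations. Section 4 builds a network that executes such a program. Undecidability follows in Section 5, and Section 6 treats the limits of infinite runs. Unless stated otherwise, arcs have cost 0, multiplier 1 and unlimited capacity.

## 2 Infinite runs

Once the doubling arc $(x,y)$ carries flow, its reverse $(y,x)$ has multiplier $\frac12$. We call a residual $s$-$t$-path through $(y,x)$ a *halving path*. If the arcs into $t$ are expensive, halving paths are preferred, because they deliver less.

Consider the acyclic network with the following arcs, where $i\in\{1,2\}$:

- $(s,x)$ with capacity 4, the doubling arc $(x,y)$, and $(y,t)$ with capacity 8,
- $(s,y)$ with capacity 1 and cost 1,
- $(s,v_i)$, $(x,u_i)$ and $(u_i,v_i)$,
- $(u_i,y)$ with cost 1 and $(v_i,t)$ with cost $4+2i$.

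Let $B_s=8$ and $B_t=10$. Feeding 2 units into $s-x-y-t$ and 6 units into $s-v_1-t$ gives a valid flow.

**Theorem 1** *On this single-gain instance with eight nodes, the shortest path is unique in every iteration and Algorithm 1 does not stop.*

**Proof**
At first, $s-x-y-t$ is the only path of cost 0. It receives 4 units and saturates $(s,x)$ and $(y,t)$. These arcs stay saturated, since no path enters $s$ or leaves $t$.

Every later path ends with an arc $(v_i,t)$. The only usable arcs of negative cost are the reverse arcs $(y,u_i)$. Such an arc is preceded either by an arc of cost 1 or by the doubling arc, and in the second case the path costs at least $2(-1+6)$. So a path that is not halving costs at least 6. A halving path ends with $y-x-u_i-v_i-t$ and costs $3+i\le5$. It begins either with $s-y$ or with $s-v_j-u_j-y$, where $j\ne i$ and $(u_j,v_j)$ carries flow.

Hence the second iteration feeds one unit into $s-y-x-u_1-v_1-t$. This saturates $(s,y)$ and puts $\frac12$ on $(u_1,v_1)$. From then on there is exactly one halving path. It empties one of the two arcs $(u_j,v_j)$ and puts half of that amount on the other. So $\delta=2^{2-k}$ in iteration $k\ge2$. The remaining supply stays above 2, the remaining demand above 1, and the flow on $(x,y)$ above 3.

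□

With several sources and sinks, the pseudocode of [2] may choose any source–sink pair in each iteration. An infinite run is then possible whichever path search is used. Take the doubling arc $(x,y)$ and the arcs $(n_1,y)$, $(n_3,x)$, $(n_3,n_2)$, $(n_1,n_2)$. Attach to each of the five nodes a private source with supply 3 and a private sink with demand 3. Raise the demand at $n_2$ to 4, and attach a further source with supply 1 to $n_1$. First send this unit over $(n_1,n_2)$ to the sink at $n_2$. Then repeatedly augment along

$$n_2-n_1-y,\qquad n_3-x-y-n_1,\qquad x-n_3-n_2,\qquad n_1-n_2-n_3,$$

each time from the private source of the first node to the private sink of the last. The other way around the cycle is always blocked by an empty arc, so each path is the only one for its pair. Every round halves the flow on $(n_1,n_2)$, and the private sources and sinks never limit $\delta$.

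## 3 Register programs

In these examples an arc stores a number, and an augmentation moves as much of it as possible. We now isolate this kind of computation.

**Definition 2** *A* register program *consists of finitely many registers, which hold non-negative reals, and a finite ordered list of rules. A* rule *is a triple $(C,P,H)$ of disjoint sets of registers with $C\neq\emptyset$ and $|H|\le1$. It is* enabled *if all registers in $C$ are positive. A step takes the first enabled rule and the least content $\delta$ of a register in $C$. It subtracts $\delta$ from each register in $C$, adds $\delta$ to each register in $P$, and adds $\delta/2$ to the register in $H$, if there is one. The run ends when no rule is enabled. Its* volume *is the sum of all its values $\delta$.*

A register that lies in no set $P$ or $H$ is an *input register*. Only input registers may be positive at the start. We write rules as $\sum_{r\in C} r\to\sum_{r\in P} r+\frac12\sum_{r\in H} r$.

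A counter machine has finitely many counters and labelled instructions of the types *increment*, *test* and *halt*. For every recursively enumerable set $S$ of positive integers there is a counter machine with the following property [9]: started with $n\ge1$ in its first counter and 0 in the others, it halts if and only if $n\in S$. Ordered rules can express zero tests, as in Conway's FRACTRAN [3]. Since a network has finite supply, we also need infinite computations to have finite volume.

We use one register for each label and one for each counter. A configuration is represented with respect to a *unit* $\varepsilon>0$. The current label holds $\varepsilon$, the other labels hold 0, and a counter of value $v$ holds $v\varepsilon$. We add the instruction types *jump* and *split*, and translate the instruction with label $\ell$ as follows.

| Instruction | Rules, in this order |
|---|---|
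| increment $d$, go to $\ell'$ | $\ell\to d+\ell'$ |
| test: if $d>0$, decrement $d$ and go to $\ell'$, else go to $\ell''$ | $\ell+d\to\ell'$, $\ \ell\to\ell''$ |
| jump to $\ell'$ | $\ell\to\ell'$ |
| split, go to $\ell'$ | $\ell\to\frac12\ell'$ |
| halt | none |

No instruction below is its own successor, so these are rules in the sense of Definition 2. Only rules of the current label can be enabled, and a positive counter holds at least $\varepsilon$. Hence each step has $\delta=\varepsilon$ and executes the current instruction. A split halves the unit and thereby doubles the value of every counter.

**Lemma 1** *For every recursively enumerable set $S$ of positive integers there are an integer $\kappa$ and a register program with input registers $\ell_0,d_0$ such that the following holds for all $n\ge1$. The run that starts with 1 in $\ell_0$, $n$ in $d_0$ and 0 elsewhere has volume at most $\kappa n$, and it is finite if and only if $n\in S$.*

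**Proof**
Take a machine for $S$ with counters $d_1,\dots,d_k$. Add a new start label $\ell_0$, which jumps to a loop that moves $d_0$ to $d_1$. This takes $2n+2$ steps with unit 1.

In front of every original instruction insert a split, followed by two loops for each $d_i$, $1\le i\le k$. The first loop decrements $d_i$ twice and increments an auxiliary counter once, until $d_i=0$. The second moves the auxiliary counter back to $d_i$. If $d_i$ had value $v$ before the split, these loops restore the value $v$ in $5v+2$ steps. So the new machine halts exactly when the original one does.

Call an inserted block together with its original instruction a *round*. Round $T\ge1$ starts with unit $2^{1-T}$ and with counter values summing to at most $n+T$. The volume is therefore at most

$$2n+2+\sum_{T\ge1}\bigl(5(n+T)+2k+2\bigr)2^{1-T}=12n+4k+26.$$

We take $\kappa=4k+38$.

□

## 4 The simulating network

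We want each rule to correspond to one path. Two things stand in the way: paths can switch from one rule to another at a shared register, and used arcs can be traversed backwards. We prevent both by making the shortest path visit all nodes of a control graph. This needs cycles of negative cost, which the initial network does not have. The algorithm will create them itself. A halving path contains two disjoint paths, one before and one after $(y,x)$; compare the two-paths problem in [7]. We let the second block the cheap alternatives to the first.

Fix a register program with rules $1,\dots,R-1$, integral initial contents and a positive integer $W$. Append the empty rule $(\emptyset,\emptyset,\emptyset)$ as rule $R$, and regard it as always enabled.

**Registers.** Take two nodes $w,w'$ and an arc $(w,w')$ of cost 1. For each register $r$ take two nodes $r',r''$. If $r$ is an input register, add the arc $(r'',r')$ with the initial content of $r$ as its capacity. Otherwise add the arcs $(w,r')$, $(r',r'')$ and $(r'',w')$. In both cases, the *stored amount* of $r$ is the residual capacity from $r''$ to $r'$, or 0 if there is no such residual arc. Sending flow from $r''$ to $r'$ lowers it, and sending flow from $r'$ to $r''$ raises it.

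**Chains.** Take nodes $o,z_0,\dots,z_R$. Rule $\rho=(C,P,H)$ has the following *stations*, which are ordered pairs of nodes:

- $(o,o)$,
- $(r'',r')$ for each $r\in C$,
- $(r',r'')$ for each $r\in P$,
- $(r',r')$ for each register $r\notin C\cup P\cup H$.

Number them $(in_i,out_i)$, $1\le i\le k$, in any order. The *chain* of $\rho$ has its own nodes $\alpha_i,\beta_i,\gamma_i$ for $0\le i\le k$ and the following directed connections, called *wires*:

- $\alpha_i\to\beta_i$, $\ \beta_i\to\gamma_i$, $\ \gamma_i\to\beta_i$, $\ \beta_i\to\alpha_i$ for $0\le i\le k$,
- $z_{\rho-1}\to\alpha_0$, $\ \gamma_k\to z_\rho$, and $\gamma_{i-1}\to in_i$, $\ out_i\to\alpha_i$ for $1\le i\le k$,
- $z_{\rho-1}\to\gamma_k$, $\ \alpha_0\to z_\rho$, and $\alpha_i\to\gamma_{i-1}$ for $1\le i\le k$.

These chains are adapted from the textbook reduction of 3SAT to the directed Hamiltonian path problem [10]. The nodes $o,z_0,\dots,z_R$ and all nodes $\alpha_i,\beta_i,\gamma_i$ are the *control nodes*. Every wire has at least one control node among its ends.

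**Wires.** A wire is not itself an arc. Number the wires $1,\dots,J$. Wire $j$, from $u_j$ to $v_j$, is built from two new nodes $p_j,q_j$ and the three arcs

$$(u_j,p_j),\qquad(q_j,p_j),\qquad(q_j,v_j).$$

Put $M=4R^2+4$. The middle arc $(q_j,p_j)$ has cost $g_j$, which is $M$ times the number of control nodes among $u_j,v_j$. The exception is the wire $z_{\rho-1}\to\alpha_0$ of each chain $\rho$, for which $g_j=2M-\rho$.

All nodes and arcs so far form the *core*. Let $\Gamma$ be the sum of their arc costs, and put $K=4\Gamma+1$.

**Frame.** Add the nodes $s,x,y,t',t$. For each index $j=1,\dots,J+1$ add four arcs of cost $jK$, called *ports*. Parallel ports are kept distinct.

| | from $s$ | to $y$ | from $x$ | to $t'$ |
|---|---|---|---|---|
| $j\le J$ | $(s,q_j)$ | $(p_j,y)$ | $(x,v_j)$ | $(v_j,t')$ |
| $j=J+1$ | $(s,z_0)$ | $(z_R,y)$ | $(x,w)$ | $(w',t')$ |
| capacity | $2W$ | $2W$ | $W$ | $W$ |

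Let $\Delta$ be the sum of the costs of all core arcs and ports, and put $L=3(J+1)W$. Add $(s,x)$ with capacity $L$, the doubling arc $(x,y)$, the arc $(y,t)$ with capacity $2L$, and $(t',t)$ with cost $Z=8\Delta+1$. Finally set

$$B_s=L+2(J+1)W,\qquad B_t=2L+(J+1)W.$$

This is a single-gain instance. It is acyclic, as the following order shows: $s$, $x$, the $q_j$, $w$, the register nodes (each register's tail before its head), the control nodes, $w'$, the $p_j$, $y$, $t'$, $t$.

**Lemma 2** *The first iteration feeds $L$ units into the unique shortest path $s-x-y-t$. In every later iteration:*

1. *If a halving path exists, every shortest path is a halving path.*
2. *A halving path consists of a port $a_1$ from $s$, a path $Q_1$, a port $a_2$ to $y$, the arc $(y,x)$, a port $a_3$ from $x$, a path $Q_2$, a port $a_4$ to $t'$, and $(t',t)$. Here $Q_1,Q_2$ are node-disjoint residual paths in the core, possibly single nodes. Its cost is*

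$$c(a_1)+c(a_2)+c(Q_1)+\tfrac12\bigl(c(a_3)+c(a_4)+c(Q_2)+Z\bigr).\tag{1}$$

**Proof**
Initially $s-x-y-t$ has cost 0, while every other path contains a port and has positive cost. The augmentation saturates $(s,x)$ and $(y,t)$ for good. So every later path begins with a port and ends with $(t',t)$.

This last arc contributes $Z/2$ to the cost of a halving path and at least $Z$ to the cost of any other path. The remaining arcs contribute at most $2\Delta$ in absolute value. As $Z/2>4\Delta$, the first claim follows.

A halving path starts at $s$, visits $y,x$ consecutively and ends with $t',t$. Since it is simple, all its other nodes lie in the core. The residual arcs from the core to $y$ or $t'$, and from $x$ to the core, are ports in their original direction. This gives the second claim.

□

**Lemma 3** *For $1\le j\le J$, iteration $j+1$ feeds $2W$ units into the unique shortest path $s-q_j-p_j-y-x-v_j-t'-t$ and saturates the four ports of index $j$.*

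**Proof**
By induction, the ports of index below $j$ are saturated and the others are empty. So the stated path exists, and every shortest path is a halving path. We always have $|c(Q_1)+\frac12c(Q_2)|\le\Gamma$. By (1), a halving path through the four ports of index $j$ costs at most $3jK+Z/2+\Gamma$. Any other halving path costs at least $3jK+K/2+Z/2-\Gamma$, which is more.

So $Q_2$ starts and ends at $v_j$, and consists of this node alone. The path $Q_1$ leads from $q_j$ to $p_j$ and avoids $v_j$. The only neighbours of $q_j$ in the core are $p_j$ and $v_j$, so $Q_1$ is the arc $(q_j,p_j)$.

Each of the four ports limits $\delta$ to $2W$. The remaining supply and demand allow more, as does the flow $L-(j-1)W$ on the doubling arc.

□

Every middle arc now carries $2W$ units. Wire $j$ can therefore be traversed *forwards*, as $u_j-p_j-q_j-v_j$, at cost $-g_j$. After such a traversal it can also be traversed *backwards*, at cost $g_j$.

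For $0\le\sigma<2W$ we say that the algorithm is *at stage $\sigma$* if:

- $(s,x)$, $(y,t)$ and all ports of index at most $J$ are saturated,
- the ports of index $J+1$ carry $\sigma,\sigma,\sigma/2,\sigma/2$,
- every middle arc $(q_j,p_j)$ carries at least $2W-\sigma$.

The remaining supply is then $2W-\sigma$, the remaining demand is $W-\sigma/2$, and the doubling arc carries $L-JW-\sigma/2>2W$. After $J+1$ iterations the algorithm is at stage 0, and the stored amounts are the initial contents.

A chain $\rho$ has two intended traversals, both along forward wires:

$$\begin{aligned}
\text{idle:}\quad& z_{\rho-1},\ \gamma_k,\beta_k,\alpha_k,\ \gamma_{k-1},\beta_{k-1},\alpha_{k-1},\ \dots,\ \gamma_0,\beta_0,\alpha_0,\ z_\rho,\\
\text{active:}\quad& z_{\rho-1},\ \alpha_0,\beta_0,\gamma_0,\ in_1,out_1,\ \alpha_1,\beta_1,\gamma_1,\ \dots,\ \alpha_k,\beta_k,\gamma_k,\ z_\rho.
\end{aligned}$$

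A station with $in_i=out_i$ is a single node, and the other stations use the register arc. Let $T_\rho$ be the $z_0$-$z_R$-path that is active in chain $\rho$ and idle in all other chains. At any stage, $T_\rho$ is a residual path if and only if the stored amounts enable $\rho$.

**Lemma 4** *At any stage, let $\rho=(C,P,H)$ be the first rule enabled by the stored amounts. Then the shortest path is unique. It is the halving path with $Q_1=T_\rho$ and*

$$Q_2=w-w'\ \text{ if }H=\emptyset,\qquad Q_2=w-h'-h''-w'\ \text{ if }H=\{h\}.$$

**Proof**
The paths $T_R$ and $w-w'$ yield a halving path. By Lemma 2 we have to minimize $c(Q_1)+\frac12c(Q_2)$ over disjoint residual core paths $Q_1$ from $z_0$ to $z_R$ and $Q_2$ from $w$ to $w'$. The nodes $p_j,q_j$ have only two neighbours in the core, so a wire that is entered is traversed completely.

*Step 1: $Q_1$ visits all control nodes and uses wires only forwards.* Each wire used gives a credit to each of its ends that is a control node. The credit is $+1$ for a forward and $-1$ for a backward wire of $Q_1$, and correspondingly $\pm\frac12$ for a wire of $Q_2$. If $\Phi$ is the total credit, then

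$$c(Q_1)+\tfrac12c(Q_2)=-M\Phi+\eta,\qquad|\eta|\le R^2+\tfrac12.$$

Here $\eta$ collects the corrections $\rho$ in the wire costs and the cost of $(w,w')$.

The nodes $z_0$ and $z_R$ receive credit at most 1, and every other control node receives at most 2. Let $\Phi^*$ be the sum of these bounds. Then $\Phi=\Phi^*$ if and only if all control nodes lie on $Q_1$ and all wires of $Q_1$ are forward. This value is attained by $T_R$ and $w-w'$. Otherwise $\Phi\le\Phi^*-\frac12$. As $M/2>2R^2+1$, every minimizing pair has $\Phi=\Phi^*$.

*Step 2: $Q_1=T_\tau$ for an enabled rule $\tau$.* In this step we suppress the inner nodes of wires. The only neighbours of $\beta_i$ are $\alpha_i$ and $\gamma_i$. So $Q_1$ passes each triple either *rightwards*, as $\alpha_i,\beta_i,\gamma_i$, or *leftwards*, as $\gamma_i,\beta_i,\alpha_i$.

Let $1\le i\le k$. If triple $i$ is passed leftwards, the only possible successor of $\alpha_i$ is $\gamma_{i-1}$, so triple $i-1$ is passed leftwards. If triple $i-1$ is passed leftwards, the only possible predecessor of $\gamma_{i-1}$ is $\alpha_i$, so triple $i$ is passed leftwards. Thus all triples of a chain have the same direction.

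A leftward chain is necessarily traversed in the idle way and uses no wire to or from a station. A rightward chain uses $z_{\tau-1}\to\alpha_0$, $\gamma_k\to z_\tau$ and all wires $\gamma_{i-1}\to in_i$ and $out_i\to\alpha_i$, where $\tau$ is its rule. In particular it uses its wire into $o$. Since $o$ lies on $Q_1$ and has exactly one predecessor, exactly one chain $\tau$ is rightward.

Consider a station of $\tau$ with $in_i\ne out_i$. Rule $\tau$ has no other station at this register, so all wires leaving $in_i$ belong to idle chains and are unused. The nodes $w,w'$ lie on $Q_2$. Hence the successor of $in_i$ is $out_i$. This shows $Q_1=T_\tau$, and so $\tau$ is enabled.

*Step 3: the choice of $Q_2$ and $\tau$.* The path $Q_2$ contains no control node and hence no wire. Moreover $T_\tau$ contains $r'$ for every register $r$ outside the set $H$ of rule $\tau$. If $H=\emptyset$, this forces $Q_2=w-w'$ and $\eta=\tau+\frac12$. If $H=\{h\}$, there is exactly one further possibility, $Q_2=w-h'-h''-w'$, which gives the smaller value $\eta=\tau$. So the first enabled rule, with the stated $Q_2$, is the unique minimizer.

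□

**Theorem 2** *Suppose that the run of the register program has volume at most $W$. Then the instance above has a valid flow, and the shortest path is unique in every iteration of Algorithm 1. After $J+1$ iterations the algorithm performs one augmentation for each step of the program. This augmentation has the same $\delta$ as the step, and the stored amounts always equal the register contents. If the program ends, the algorithm performs one more augmentation and stops with a valid flow.*

**Proof**
Lemmas 2 and 3 cover the first $J+1$ iterations. Suppose that the steps simulated so far have volume $\sigma\le W$ and that the algorithm is at stage $\sigma$. It chooses the path of Lemma 4.

The supply, the demand and the ports each limit $\delta$ to $2W-\sigma$. The wires and the arc $(y,x)$ allow at least this much. The only other finite bounds are the stored amounts of the registers in $C$.

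If $\rho<R$, the least of these amounts is the value $\delta$ of the next program step. It is at most $W-\sigma$, so it is the bottleneck. The augmentation lowers the stored amounts in $C$ by $\delta$ and raises those in $P$ by $\delta$. It raises the one in $H$ by $\delta/2$, since $Q_2$ comes after $(y,x)$. The algorithm is then at stage $\sigma+\delta$.

If $\rho=R$, then $\delta=2W-\sigma$, which exhausts both the supply and the demand. The same augmentation is available at stage 0, so a valid flow exists whether or not the program ends.

□

## 5 Undecidability

The digraph, the costs and the multipliers in Section 4 depend only on the list of rules. The initial contents and $W$ enter only through the capacities and balances.

**Theorem 3** *For every recursively enumerable set $S$ of positive integers there are feasible acyclic single-gain instances $I_1,I_2,\dots$ with these properties:*

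1. *All $I_n$ have the same digraph, costs and multipliers. One arc has capacity 1. Every other finite capacity and both balances are fixed integer multiples of $n$.*
2. *On $I_n$, the shortest path is unique in every iteration of Algorithm 1.*
3. *Algorithm 1 stops on $I_n$ if and only if $n\in S$.*

*In particular, [Termination] is undecidable on one fixed network, however ties are broken.*

**Proof**
Apply Theorem 2 to the program of Lemma 1 with $W=\kappa n$. The arc of $\ell_0$ has capacity 1, the arc of $d_0$ has capacity $n$, and the arcs of any other input registers have capacity 0. All remaining finite capacities and both balances are fixed multiples of $W$. For the last claim, take $S$ undecidable.

□

Subdivide every arc, letting the first half keep its data. This leaves the run unchanged and makes the digraph bipartite, and every source–sink path has multiplier 1 or 2. So Theorem 3 also holds for *disposition networks* in the sense of [2, Definition 1]. Thus neither that definition nor the existence of halfintegral optimal solutions is enough to give the bound $\delta\ge\frac12$.

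**Corollary 1** *No computable function of the instance bounds the number of augmentations of Algorithm 1 on all single-gain instances on which it stops. Likewise, no computable function with positive rational values bounds $\delta$ from below on these instances. Both statements hold already for one fixed network.*

**Proof**
Given a bound of the first kind, we could decide whether $n\in S$ by running the algorithm on $I_n$ for that many iterations. A lower bound $\epsilon$ on $\delta$ gives the bound $B_s/\epsilon$ on the number of augmentations.

□

One might blame the way paths are priced, which rewards a path for delivering less. Pricing them per unit delivered does not help.

**Corollary 2** *Suppose that Algorithm 1 compares paths by their cost $c(\pi)/m_{k+1}$ per unit arriving at $t$. Then Theorem 3 remains true with the word "acyclic" omitted.*

**Proof**
In $I_n$ delete $(s,x)$ and $(y,t)$, and lower $B_s$ by $L$ and $B_t$ by $2L$. Replace the doubling arc by an arc $(y,x)$ with multiplier $\frac12$. The original algorithm now performs the run on $I_n$ without its first iteration. Indeed, all later iterations use halving paths, the arc $(y,x)$ is never their bottleneck, and no new competing path arises.

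Next reverse all arcs, exchange the roles of $s$ and $t$, and invert the multipliers. This gives a single-gain instance. Flows, residual paths and maximal augmentations correspond to each other under the reversal. The cost of a path per unit leaving the source becomes its cost per unit arriving at the sink.

□

## 6 Limit flows

On a single-gain instance the values $\delta$ sum to at most $B_s$, and an augmentation changes each arc flow by at most $2\delta$. So the arc flows converge in every infinite run. The optimal vertices of the instance are integral, but these limits can be very different.

Call a real number *left-computable* if it is the limit of a computable increasing sequence of rationals. Such a number need not be computable (Specker [11]). An example is $\sum_{i\in S}2^{-i}$ for an undecidable, recursively enumerable set $S$.

**Theorem 4** *For every left-computable $\xi>0$ there is a feasible acyclic single-gain instance on which Algorithm 1 meets no ties and the flow on one arc converges to $\xi$. In particular, the limit flow can be non-computable.*

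**Proof**
By rounding down and passing to a subsequence, we obtain a computable, strictly increasing sequence of dyadic rationals that starts at 0 and converges to $\xi$. Splitting its differences into powers of two gives $\xi=\sum_{j\ge1}2^{-i_j}$ for a computable sequence of integers $i_j\ge0$.

Take a counter machine that starts with empty counters and reaches a marked instruction infinitely often, with value $i_j$ in its first counter at the $j$th visit. Give it a new start label and organize it in rounds as in Lemma 1. Add a clock counter, which is restored after each split like the original counters and then incremented. Also add an output counter, which is never tested or restored.

Suppose that the $j$th visit occurs in round $T$. After the split of this round the unit is $2^{-T}$, the clock shows $T$, and $i_j\le T$. Just before the marked instruction, let the machine do the following, using scratch counters that it empties again:

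1. Compute $T-i_j$ without destroying the clock or the first counter. This takes $O(T)$ steps.
2. Compute $2^{T-i_j}$ by repeated doubling, and add it to the output counter. This takes $O(2^{T-i_j})$ steps.

The content of the output register grows by exactly $2^{-i_j}$, and nothing else changes it. So it converges to $\xi$. The volume of the run is

$$O\Bigl(\sum_{T\ge1}T\,2^{-T}+\sum_{j\ge1}2^{-i_j}\Bigr)<\infty .$$

Choose an integer $W$ above this volume and apply Theorem 2. The stored amount of the output register $r$ is the flow on the arc $(r',r'')$.

□
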